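\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\ket#1{| #1 \rangle}
\def\kb#1#2{|#1\rangle\!\langle #2 |}
\def\bk#1#2{\langle #1 |#2\rangle}
\def\ot{\otimes}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\begin{document}

\title[Weakly Chordal Graphs and Completability]{Weakly Chordal Graphs and Completability of Quantum Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which orthogonality graphs force a set of bipartite product states to extend to a full orthonormal product basis: they are exactly the weakly chordal graphs. The completion lies in the original Hilbert space and can be found with polynomially many arithmetic operations. The same graphs are exactly those that never produce a bound entangled complement. In particular, the graph of every bipartite unextendible product basis contains an induced cycle of length at least five or the complement of one. We deduce that any seven orthogonal bipartite product states can be distinguished by a separable measurement, which is best possible. We also construct a product basis of $\C^8\ot\C^8$ that cannot be unwound, answering a question of DiVincenzo and Terhal.
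\end{abstract}

\maketitle

\section{Introduction}

Orthogonal product states can behave nonlocally in two basic ways. It may be impossible to distinguish them with local operations and classical communication (LOCC) \cite{domino}. It may also be impossible to complete them to an orthonormal basis of product states \cite{upb,dmsst}. The extreme case of the second phenomenon is an unextendible product basis, whose orthogonal complement contains no product state at all. The projection onto that complement is a standard source of bound entanglement.

Both phenomena have been studied through the graph that records which party sees each pair of states as orthogonal. Kribs, Mintah, Nathanson and Pereira \cite{kmnp} asked what this graph guarantees for \emph{all} sets of states that realize it, and proved that it guarantees one-way LOCC distinguishability precisely when it is chordal. They proposed looking for other graph classes with an operational meaning of this kind. Kim, Kribs, Nathanson, Pereira and Plosker \cite{kknpp} have since studied the graphs that guarantee two-way distinguishability. Their results place those graphs among the weakly chordal graphs of Hayward \cite{hayward}, because every cycle of length at least five carries an unextendible product basis.

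For the completion problem, graphs have mainly served to construct unextendible product bases and to bound their size \cite{dmsst,al,cj,shi}. Much less is known about when a completion must exist. One exists for sets in $\C^2\ot\C^d$ and for very small sets, and an LOCC-distinguishable set can be completed after the local spaces are enlarged \cite{upb,dmsst}. These results all concern sets that can be distinguished locally. DiVincenzo and Terhal \cite{dt} called for a systematic theory of unextendible, uncompletable and complete product bases.

In this paper, we identify all graphs that guarantee completability for two parties. We prove that long induced cycles and their complements are the only obstructions: every set of product states with a weakly chordal graph extends to a product basis of the space in which it is given. This covers sets that no LOCC protocol can distinguish. It also characterizes the graphs that can give rise to a bound entangled complement. The proof adds edges to the graph by means of controlled unitaries, and follows a small family of vertex partitions that survives these entangling operations. We then give two results that reach outside the weakly chordal class. The first shows that the eight-state example of Bandyopadhyay et al.\ \cite{bcjrwy} is a smallest set of orthogonal bipartite product states that separable measurements cannot distinguish. The second answers, in the negative, the question from \cite{dt} of whether every bipartite product basis can be unwound.

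Section~2 collects the background. Section~3 contains the completion theorem, followed by applications and examples. Section~4 treats separable measurements, and Section~5 treats unwinding.

\section{Preliminaries}

Alice and Bob hold finite-dimensional Hilbert spaces $\cH_A$ and $\cH_B$. We write vectors as plain letters and use Dirac notation for inner products, outer products and standard bases. A positive operator is \emph{separable} if it is a sum of operators $\kb{a\ot b}{a\ot b}$, and a measurement is separable if all of its elements are. Every LOCC measurement is separable. Distinguishing states always means doing so without error.

Let $\cS$ be an orthonormal set of product states in $\cH_A\ot\cH_B$, and let $R_\cS$ be the projection onto $\cS^\perp$. We call $\cS$ \emph{completable} if it is contained in an orthonormal basis of $\cH_A\ot\cH_B$ consisting of product states. It is an \emph{unextendible product basis} if $\cS^\perp$ is nonzero and contains no product state. The operator $R_\cS$ always has positive partial transpose, so if it is not separable then its normalization is a bound entangled state \cite{upb}.

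Graphs $G=(V,E)$ are finite and simple, $\overline G$ is the complement, and $G\le H$ means that $G$ is a subgraph of $H$ with the same vertices. The set of neighbors of $v$ is $N(v)$. For $F\subseteq V$, the set $N[F]$ consists of $F$ and all neighbors of its vertices. A nonempty set of vertices is \emph{connected} if it induces a connected subgraph of $G$, and \emph{anticonnected} if it induces a connected subgraph of $\overline G$. A vertex $v$ is \emph{complete to} a set $Y$ if $Y\subseteq N(v)$. Two vertices are \emph{twins} if each remaining vertex is adjacent to both or to neither. For $X\subseteq V$, we write $G^X$ for the graph obtained by adding a new vertex $z$ with $N(z)=X$.

\begin{defn}
A \emph{long hole} of $G$ is an induced cycle with at least five vertices, and a \emph{long antihole} is an induced subgraph whose complement is such a cycle. The graph is \emph{weakly chordal} if it has neither.
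\end{defn}

This class contains the chordal graphs and is closed under complements and induced subgraphs. Long holes and antiholes have no twins, so the class is also closed under adding a twin of a vertex.

Nonadjacent vertices $x,y$ form a \emph{two-pair} if every path between them meets $N(x)\cap N(y)$. Equivalently, every induced path between them has two edges. We use the following result of Spinrad and Sritharan.

\begin{lem}[\cite{ss}]\label{twopair}
Let $x,y$ be a two-pair in a graph $H$. Then $H$ is weakly chordal if and only if the graph obtained by adding the edge $xy$ is weakly chordal.
\end{lem}

We allow $x$ and $y$ to lie in different components. In that case the lemma is immediate, since the new edge is a bridge.

\begin{defn}
A \emph{realization} of $G=(V,E)$ is a family $\cS=\{\psi_v=a_v\ot b_v\}_{v\in V}$, with unit vectors $a_v\in\cH_A$ and $b_v\in\cH_B$, such that for distinct $u,v$,
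\[
u\not\sim v\ \Longrightarrow\ a_u\perp a_v,
\qquad\qquad
u\sim v\ \Longrightarrow\ b_u\perp b_v .
\]
\end{defn}

As in \cite{kmnp}, Alice's graph $G_A$ joins distinct $u,v$ when $\bk{a_u}{a_v}\ne0$, and Bob's graph $G_B$ is defined in the same way. Thus $\cS$ realizes $G$ exactly when $G_A\le G\le\overline{G_B}$. Every realization is orthonormal, and every orthonormal set of product states realizes both $G_A$ and $\overline{G_B}$.

For $X\subseteq V$, put $A(X)=\spn\{a_v:v\in X\}$ and $B(X)=\spn\{b_v:v\in X\}$, and define
\[
Z_X=A(V\setminus X)^\perp\ot B(X)^\perp\ \subseteq\ \cS^\perp .
\]
These subspaces underlie the partition criterion for extendibility in \cite{upb}. Note that adjoining a product state from $Z_X$ to $\cS$ gives a realization of $G^X$.

\section{Completability and Weakly Chordal Graphs}

To complete a realization one state at a time, we need a set $X$ such that $Z_X\neq0$ and $G^X$ is still weakly chordal. We will prove more: the subspaces $Z_X$ for certain such sets span $\cS^\perp$. The proof is an induction on the number of missing edges, and we begin with the operation that adds edges.

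\begin{defn}
A \emph{cluster pair} in a graph $H$ is a pair $(T,D)$ of disjoint vertex sets such that every vertex of $D$ is complete to $T$, and $D$ meets each component of $H-T$ in a clique, possibly empty. The pair is \emph{full} if $D$ is not a clique and contains every vertex complete to $T$. We write $H_D$ for the graph obtained by adding all missing edges inside $D$.
\end{defn}

\begin{lem}\label{fill}
If $(T,D)$ is a cluster pair in $H$, then $H$ is weakly chordal if and only if $H_D$ is.
\end{lem}

\begin{proof}
Suppose $D$ meets two components of $H-T$, in the cliques $\{x_1,\dots,x_p\}$ and $\{y_1,\dots,y_q\}$. Add the edges $x_iy_j$ in lexicographic order of $(i,j)$. Just before $x_iy_j$ is added, the set
\[
T\cup\{x_1,\dots,x_{i-1}\}\cup\{y_1,\dots,y_{j-1}\}
\]
consists of common neighbors of $x_i$ and $y_j$. It contains an end of each edge added so far, so it separates $x_i$ from $y_j$. Hence Lemma~\ref{twopair} applies at every step. Afterwards $(T,D)$ is still a cluster pair and $D$ meets one component fewer. Repeat until $D$ is a clique.
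\end{proof}

Hayward, Ho\`ang and Maffray \cite{hhm} proved that a weakly chordal graph that is not complete has a two-pair. We need slightly more information, which comes out of the proof by anticonnected sets found in \cite{trotignon}; see also \cite{tv}. The next two lemmas reproduce that argument in the form we require.

\begin{lem}\label{path}
Let $G$ be weakly chordal and let $Y$ be anticonnected. Let $x,p_1,\dots,p_m,y$ be an induced path in $G-Y$ with $m\ge2$, whose ends are complete to $Y$. Then $p_1$ or $p_2$ is complete to $Y$.
\end{lem}

\begin{proof}
Otherwise $\overline G$ has an induced path $p_1,t_1,\dots,t_k,p_2$ with $k\ge1$ and all $t_i\in Y$. If $m=2$, this path together with $x$ and $y$ gives an antihole on $k+4$ vertices. If $m\ge3$ and $k\ge2$, the path together with $y$ gives an antihole on $k+3$ vertices. If $m\geq 3$ and $k=1$, follow the original path from $x$ to the next neighbor of $t_1$. This takes at least three edges, and $t_1$ closes it to a long hole. Each case is a contradiction.
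\end{proof}

\begin{lem}\label{exists}
Every weakly chordal graph $G$ that is not complete has a full cluster pair, and one can be found in polynomial time.
\end{lem}

\begin{proof}
We use induction on $|V|$. If every component of $G$ is a clique, take $(\emptyset,V)$. Otherwise $G$ has an induced path on three vertices. Write $Y^*$ for the set of vertices complete to $Y$. Start with $Y$ consisting of the middle vertex of this path, and add one vertex at a time for as long as possible, subject to $Y$ being anticonnected and $Y^*$ not being a clique.

We claim that an induced path in $G-Y$ with both ends in $Y^*$ lies in $Y^*$. If not, it has a subpath $x,p_1,\dots,p_m,y$ with $m\ge1$, $x,y\in Y^*$ and all $p_i\notin Y^*$. Lemma~\ref{path} forces $m=1$. Then $Y\cup\{p_1\}$ is anticonnected, and the nonadjacent vertices $x,y$ are complete to it. So $p_1$ could have been added to $Y$, a contradiction.

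By induction the subgraph induced on $Y^*$ has a full cluster pair $(T_1,D)$. Put $T=Y\cup T_1$. The vertices of $G$ complete to $T$ are exactly those of $D$. If two of them lie in one component of $G-T$, then by the claim a shortest path joining them in $G-T$ lies in $Y^*\setminus T_1$. They are therefore adjacent.
\end{proof}

We now specify the sets $X$ to be used. The first condition below lets us continue a completion. The second is what allows the induction to pass through a controlled unitary.

\begin{defn}
A connected set $F$ \emph{shields} $X$ from a vertex $u$ if $X\subseteq N[F]$ and $u\notin N[F]$. A set $X\subseteq V$ is \emph{admissible} for $G$ if
\begin{itemize}
\item[(A1)] $G^X$ is weakly chordal, and
\item[(A2)] for each $u\in V\setminus X$, either $X\subseteq N(u)$ or some connected set shields $X$ from $u$.
\end{itemize}
\end{defn}

Fix a weakly chordal graph $G$ with a full cluster pair $(T,D)$. Put $G'=G_D$, and write $N'$ for neighborhoods in $G'$. The letter $C$ will denote a component of $G-T$. Let $D_1,\dots,D_k$ be the nonempty sets $D\cap C$, so that $k\ge2$. Call $X$ \emph{one-sided} if $X\subseteq T\cup C$ for some $C$, and define
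\[
\widehat X=\begin{cases}X&\text{if $X$ is one-sided,}\\ X\cup D&\text{otherwise.}\end{cases}
\]
We also need the family of one-sided sets
\[
\cK=\{T\}\ \cup\ \{T\cup D_i:1\le i\le k\}\ \cup\ \{N(v):v\in D\}.
\]
It has the property that
\begin{equation}\label{trace}
N'(v)\cap(T\cup C)\in\cK\qquad\text{for all $v\in D$ and all $C$,}
\end{equation}
since this set is $N(v)$ when $v\in C$ and is $T\cup(D\cap C)$ when $v\notin C$.

\begin{lem}\label{admissible}
With this notation, the following hold.
\begin{enumerate}
\item Every member of $\cK$ is admissible for $G$.
\item If $X$ is admissible for $G'$ and is not one-sided, then $X\subseteq N'(v)$ for every $v\in D\setminus X$.
\item If $X$ is admissible for $G'$, then $\widehat X$ is admissible for $G$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) In $G^{N(v)}$ the new vertex is a twin of $v$, which gives (A1) for $N(v)$. Condition (A2) is clear at $u=v$, and $\{v\}$ shields $N(v)$ from every other $u\notin N(v)$.

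Suppose $G^T$ has a long hole or antihole $Q$. Then $z\in Q$. The other vertices of $Q$ that are not adjacent to $z$ form a connected set: a path if $Q$ is a hole, and an edge if $Q$ is an antihole. They avoid $T$, so they lie in a single component $C$. Choose $y\in D\setminus C$. Then $y\notin Q$, and $y$ has the same neighbors in $Q-z$ as $z$ does. Replacing $z$ by $y$ gives a long hole or antihole in $G$, which is impossible. So $G^T$ is weakly chordal. Applying Lemma~\ref{fill} to the cluster pair $(T,D_i\cup\{z\})$ of $G^T$ shows that $G^{T\cup D_i}$ is weakly chordal too.

It remains to check (A2) for $T$ and $T\cup D_i$. If $u\in D$ then $T\subseteq N(u)$, and if $u\in D\setminus D_i$ then $D_i$ shields $T\cup D_i$ from $u$. If $u\notin T\cup D$, fullness gives a vertex $t\in T$ not adjacent to $u$. Choose $y\in D$ outside the component of $G-T$ containing $u$. Then $\{t,y\}$ shields $T\cup D$ from $u$.

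(2) We record an observation about sets $F$ that are connected in $G'$:
\begin{itemize}
\item[$(*)$] If $F$ misses $D$, then $F$ is connected in $G$ and $N[F]=N'[F]$. If $F$ misses $T\cup D$, then $N'[F]$ is also one-sided.
\end{itemize}
A set that shields $X$ from $v\in D$ in $G'$ must miss $T\cup D$, so $X$ would be one-sided. Hence the other alternative in (A2) holds.

(3) We first check (A1). If $X$ is one-sided, then $(T,D)$ is a cluster pair in $G^X$, and $(G^X)_D=(G')^X$. Thus Lemma~\ref{fill} applies.

If $X$ is not one-sided, start from $(G')^X$ and join $z$ to the vertices $v\in D\setminus X$ one at a time. Just before $zv$ is added, every neighbor of $z$ is a neighbor of $v$, by (2) and because $D$ is a clique of $G'$. So $z,v$ is a two-pair, and Lemma~\ref{twopair} shows that $(G')^{X\cup D}$ is weakly chordal. Now $(T\cup\{z\},D)$ is a cluster pair in $G^{X\cup D}$, and Lemma~\ref{fill} gives (A1).

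To check (A2), let $u\notin\widehat X$. Suppose first that $u\in D$. Then $\widehat X=X\subseteq T\cup C$ for some $C$. A set that shields $X$ from $u$ in $G'$ misses $D$, so by $(*)$ it also does so in $G$. If there is no such set, then $X\subseteq N'(u)\cap(T\cup C)$. By \eqref{trace} and (1), the latter set is admissible for $G$. It omits $u$, and its condition (A2) at $u$ passes to the subset $X$.

Now let $u\notin D$, so that $N'(u)=N(u)$. Suppose $X\subseteq N(u)$. If $X$ is not one-sided, then $u$ has neighbors in two components, so $u\in T$ and $D\subseteq N(u)$. In either case $\widehat X\subseteq N(u)$. Otherwise some $F$ shields $X$ from $u$ in $G'$, and there are three possibilities.
\begin{itemize}
\item $F$ misses $T\cup D$. By $(*)$, $\widehat X=X$ and $F$ shields it from $u$ in $G$.
\item $F$ misses $D$ and meets $T$. Then $D\subseteq N[F]$, and by $(*)$ the set $F$ shields $X\cup D$ from $u$ in $G$.
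\item $F$ meets $D$. Then $T\subseteq N'[F]$, so $u\notin T\cup D$, and $u$ has a non-neighbor $t\in T$. The set $F\cup\{t\}$ is connected in $G$, since each added edge can be replaced by a path through $t$. Its closed neighborhood in $G$ contains $N[F]\cup D\supseteq N'[F]$ and omits $u$. So it shields $X\cup D$ from $u$.\qedhere
\end{itemize}
\end{proof}

We can now describe the orthogonal complement of an arbitrary realization. The family of sets in the next theorem depends only on the graph.

\begin{thm}\label{spanning}
Let $G$ be weakly chordal, with $n$ vertices and $\overline m$ nonadjacent pairs. There is a family $\cX(G)$ of at most $n+1+5\overline m$ admissible sets, computable from $G$ in polynomial time, such that every realization $\cS$ of $G$ satisfies
\begin{equation}\label{span}
\cS^\perp=\sum_{X\in\cX(G)}Z_X .
\end{equation}
\end{thm}

\begin{proof}
We use induction on $\overline m$. If $G$ is complete, let $\cX(G)$ consist of $V$ and the sets $V\setminus\{v\}$, all of which are admissible. The $b_v$ are orthonormal, so $\cS^\perp$ is the sum of $\cH_A\ot B(V)^\perp=Z_V$ and the spaces $a_v^\perp\ot b_v\subseteq Z_{V\setminus\{v\}}$.

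Otherwise take a full cluster pair $(T,D)$ from Lemma~\ref{exists}, and use the notation above. The graph $G'$ is weakly chordal by Lemma~\ref{fill}, and we define
\[
\cX(G)=\{\widehat X:X\in\cX(G')\}\ \cup\ \cK .
\]
These sets are admissible by Lemma~\ref{admissible}. The $e\geq1$ added edges form a connected graph on $D$, so $|D|\le e+1$ and $|\cK|\le2|D|+1\le5e$. This proves the size bound, and the recursion takes polynomial time.

Fix a realization $\cS$ and let $Z$ be the right side of \eqref{span}. We must show that $\cS^\perp\subseteq Z$. We may assume $\dim\cH_B\ge n$. Indeed, if we enlarge Bob's space, then projecting back onto $\cH_A\ot\cH_B$ fixes the original $\cS^\perp$ and maps each enlarged $Z_X$ into the original $Z_X$.

\smallskip
\emph{Step 1: a controlled unitary that produces a realization of $G'$.}
We have $B(D)\perp B(T)$ and $\dim B(T)^\perp\ge|D|$. Choose a subspace $L$ of dimension $|D|$ with
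\[
B(D)\subseteq L\subseteq B(T)^\perp ,
\]
and an orthonormal basis $\{b'_v\}_{v\in D}$ of $L$. For each component $C$, the vectors $b_v$ with $v\in D\cap C$ are orthonormal, because $D\cap C$ is a clique. Hence there is a unitary $U_C$ on $\cH_B$ that is the identity on $L^\perp$ and sends $b_v$ to $b'_v$ for $v\in D\cap C$. Extend the notation by putting $b'_v=U_Cb_v$ for all $v\in T\cup C$. This is consistent, since every $U_C$ fixes $B(T)$.

Every edge of $G$ lies inside some $T\cup C$, and every added edge lies inside $D$. So $\cS'=\{a_v\ot b'_v\}$ realizes $G'$. Write $Z'_X$ for its subspaces.

Let $\Pi_C$ be the projection onto $A(C)$. These projections are mutually orthogonal, and $\Pi_0=I-\sum_C\Pi_C$ projects onto $A(V\setminus T)^\perp$. The unitary
\[
W=\Pi_0\ot I+\sum_C\Pi_C\ot U_C
\]
sends $a_v\ot b_v$ to $a_v\ot b'_v$ for every $v$. By the inductive hypothesis,
\[
\cS^\perp=\sum_{X\in\cX(G')}W^*Z'_X .
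\]
It therefore suffices to show that each of these summands lies in $Z$.

\smallskip
\emph{Step 2: one-sided sets.}
We claim that
\begin{equation}\label{onesided}
W^*Z'_X\subseteq Z_X+Z_T\qquad\text{for every one-sided set $X$.}
\end{equation}
Let $X\subseteq T\cup C$ and let $a\ot b\in Z'_X$ be nonzero. Then $a=\Pi_Ca+\Pi_0a$, so
\[
W^*(a\ot b)=a\ot U_C^*b+\Pi_0a\ot(b-U_C^*b).
\]
For $v\in X$ we have $\bk{b_v}{U_C^*b}=\bk{b'_v}{b}=0$, so the first term lies in $Z_X$. The second lies in $Z_T$, because $b-U_C^*b\in L$. This proves \eqref{onesided}. In particular, $W^*Z'_X\subseteq Z$ whenever $X$ belongs to $\cK$ or is a one-sided member of $\cX(G')$.

\smallskip
\emph{Step 3: the remaining sets.}
Suppose $X\in\cX(G')$ is not one-sided, and let $a\ot b\in Z'_X$ be nonzero. Since $b\perp b'_v$ for $v\in D\cap X$, we can write
\[
b=c+\sum_{v\in D\setminus X}\beta_vb'_v\qquad\text{with } c\in L^\perp .
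\]
By Lemma~\ref{admissible}(2), each $v$ in this sum satisfies $X\subseteq N'(v)$, so $b'_v\perp b'_u$ for all $u\in X$. It follows that $c\perp b'_u$ for all $u\in X\cup D$. Every $U_C$ fixes $c$, so also $c\perp b_u$ for these $u$, and
\[
W^*(a\ot c)=a\ot c\in Z_{X\cup D}=Z_{\widehat X}\subseteq Z .
\]
For $v\in D\setminus X$, expand
\[
a\ot b'_v=\Pi_0a\ot b'_v+\sum_C\Pi_Ca\ot b'_v .
\]
The first term lies in $Z'_T$. The vector $\Pi_Ca$ is orthogonal to $a_u$ when $u$ lies in another component. It is also orthogonal to $a_u$ when $u\in C\setminus X$, since then $\bk{a_u}{\Pi_Ca}=\bk{a_u}{a}=0$. All other vertices belong to
\[
K=N'(v)\cap(T\cup C),
\]
and $b'_v\perp b'_u$ for $u\in K$. Thus $\Pi_Ca\ot b'_v\in Z'_K$, where $K\in\cK$ by \eqref{trace}. Step~2 gives $W^*(a\ot b'_v)\in Z$. Hence $W^*(a\ot b)\in Z$, as required.
\end{proof}

This leads to our main result.

\begin{thm}\label{main}
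For a graph $G$, the following are equivalent.
\begin{enumerate}
\item $G$ is weakly chordal.
\item Every realization of $G$, in any space $\cH_A\ot\cH_B$, is contained in an orthonormal product basis of that same space.
\item For every realization $\cS$ of $G$, the projection $R_\cS$ is separable.
\item For every realization $\cS$ of $G$ and every unit vector $\phi\in\cS^\perp$, the set $\cS\cup\{\phi\}$ can be distinguished by a separable measurement.
\item For every realization $\cS$ of $G$, the space $\cS^\perp$ is spanned by product vectors.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (1), and let $\cS$ be a realization that is not a basis. By Theorem~\ref{spanning}, $Z_X\ne0$ for some admissible $X$. This space is a tensor product, so it contains a product state. Adjoining that state gives a realization of $G^X$, which is weakly chordal by (A1). Repeating the step proves (2).

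If (2) holds, then $R_\cS$ is the sum of the projections onto the added product states, which gives (3). If (3) holds, the measurement consisting of $R_\cS$ and the projections $\kb{\psi_v}{\psi_v}$ proves (4).

Suppose (5) fails for $\cS$, and take a unit vector $\phi\in\cS^\perp$ orthogonal to every product vector in $\cS^\perp$. A separable operator that annihilates $\cS$ is a sum of terms $\kb{a\ot b}{a\ot b}$ with $a\ot b\in\cS^\perp$, so it annihilates $\phi$ as well. No outcome of a separable measurement can then identify $\phi$. Hence (4) implies (5).

Finally we show that (5) fails when (1) does, using a known construction \cite{al}, \cite[Proposition~3.11]{kknpp}. After exchanging the parties if necessary, $G$ has a long hole $Q$, say with $m$ vertices. By a theorem of Lov\'asz, Saks and Schrijver \cite{lss}, the vertices of an $(m-d)$-connected graph on $m$ vertices can be assigned unit vectors in $\mathbb R^d$ so that nonadjacent vertices receive orthogonal vectors and any $d$ of the vectors are linearly independent. The cycle $Q$ is $2$-connected. Its complement is $(m-3)$-connected, because any four vertices induce a connected subgraph of it. We obtain a realization of $Q$ in $\C^{m-2}\ot\C^3$. A nonzero product vector is orthogonal to at most $(m-3)+2$ of these $m$ states, and $m<3(m-2)$, so they form an unextendible product basis.

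For each vertex $v$ outside $Q$, add a new orthogonal direction $\ket v$ to both local spaces and put $a_v=b_v=\ket v$. This gives a realization $\cS$ of $G$. If $a\ot b\in\cS^\perp$, its projection onto $\C^{m-2}\ot\C^3$ is a product vector orthogonal to the unextendible product basis, and so is zero. But $\cS^\perp$ contains nonzero vectors of $\C^{m-2}\ot\C^3$. Hence (5) fails.
\end{proof}

\begin{rmk}
Conditions (2) and (3) still characterize weak chordality if we admit only realizations with $G_A=G=\overline{G_B}$. To see this, let $M_A$ and $M_B$ be the local Gram matrices of the last realization in the proof. Replace them by
\[
(1-\epsilon)M_A+\epsilon\bigl(I+\tfrac1n\mathrm{Adj}(G)\bigr)
\quad\text{and}\quad
(1-\epsilon)M_B+\epsilon\bigl(I+\tfrac1n\mathrm{Adj}(\overline G)\bigr),
\]
where $\mathrm{Adj}$ is the adjacency matrix and $n=|V|$. The columns of their positive square roots give realizations in $\C^n\ot\C^n$ that depend continuously on $\epsilon$, and $G_A=G=\overline{G_B}$ for all small $\epsilon>0$. At $\epsilon=0$ the complementary projection is not separable, since a local compression of it is a copy of $R_\cS$. The separable cone is closed, so the projection is not separable for small $\epsilon$ either.
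\end{rmk}

\begin{rmk}
Theorem~\ref{spanning} is a noncommutative version of clique--stable set separation, a notion that goes back to Yannakakis \cite{yannakakis}. Let a clique $K$ be disjoint from an independent set $J$. Put $a_v=\ket0$ for $v\in K$ and $b_v=\ket0$ for $v\in J$, and use new orthogonal directions for all other local vectors. Then $\ket{00}\in\cS^\perp$, so it is not orthogonal to some $Z_X$ with $X\in\cX(G)$. This set $X$ contains $K$ and misses $J$.
\end{rmk}

\subsection{Applications and Examples}

The theorem can be applied with knowledge of only one party's states.

\begin{cor}\label{oneparty}
Let $\cS$ be an orthonormal set of bipartite product states. If $G_A$ or $G_B$ is weakly chordal, then $\cS$ is completable. If $\cS$ is not completable, and in particular if it is an unextendible product basis, then every graph $G$ with $G_A\le G\le\overline{G_B}$ has a long hole or antihole.
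\end{cor}

\begin{proof}
The set $\cS$ realizes every such $G$, and weak chordality is preserved by complementation.
\end{proof}

A direct use of the partition criterion for extendibility examines $2^n$ partitions, and does not say which extension can be continued to a basis. For weakly chordal graphs, Theorem~\ref{spanning} removes both difficulties.

\begin{cor}
Given a weakly chordal graph and a realization of it in $\C^{d_A}\ot\C^{d_B}$, a completion can be computed, up to normalization, with a number of arithmetic operations and zero tests that is polynomial in $d_Ad_B$.
\end{cor}

\begin{proof}
Compute $\cX(G)$. By Gaussian elimination, find a member $X$ and nonzero vectors $a\perp A(V\setminus X)$ and $b\perp B(X)$. Adjoin $a\ot b$, replace $G$ by $G^X$, and repeat. There are at most $d_Ad_B$ rounds, and each graph has at most $d_Ad_B$ vertices.
\end{proof}

\begin{exa}
Alice's graph for the nine domino states of \cite{domino} is drawn in \cite[Example~5]{kmnp}. It arises from a triangle with two disjoint pendant edges by adding twins of four vertices, so it is weakly chordal. Every realization of it, in any dimensions, is therefore completable. The domino states themselves cannot be distinguished by LOCC. Thus Theorem~\ref{main} applies to graphs that do not guarantee LOCC distinguishability.
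\end{exa}

\begin{exa}
If Alice holds a qubit, the components of $\overline{G_A}$ are complete bipartite graphs and single vertices. So Corollary~\ref{oneparty} recovers the completability of orthogonal product sets in $\C^2\ot\C^d$.

Suppose instead that Alice holds a qutrit. On any four-cycle of $\overline{G_A}$, two opposite vertices carry parallel vectors and are twins. An antihole with at least six vertices contains a four-cycle and has no twins, so it cannot occur in $\overline{G_A}$. Hence every uncompletable set in $\C^3\ot\C^d$ contains five or more states that can be arranged in a cycle, with Alice's vectors orthogonal exactly for consecutive states. The pentagon underlying the two-qutrit unextendible product bases of \cite{dmsst} is the smallest case.
\end{exa}

\section{Separable Measurements Beyond Weakly Chordal Graphs}

The completion theorem also gives information about graphs that are close to being weakly chordal. Let $\tau(G)$ be the least number of vertices whose deletion leaves a weakly chordal graph. Recall that a positive operator has \emph{Schmidt number} at most $r$ if it is a sum of operators $\kb\xi\xi$ in which each $\xi$ is a sum of at most $r$ product vectors. The second statement below combines Theorem~\ref{main} with an observation of Cohen \cite[Theorem~5]{cohen}.

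\begin{cor}\label{deletion}
If $\cS$ realizes $G$, then $R_\cS$ has Schmidt number at most $\tau(G)+1$. If $\tau(G)\le1$, then $\cS$ can be distinguished by a separable measurement.
\end{cor}

\begin{proof}
Suppose $G-J$ is weakly chordal, and complete $\{\psi_v:v\notin J\}$ by product states $\phi_j$. Then
\[
\sum_j\kb{\phi_j}{\phi_j}=R_\cS+\sum_{v\in J}\kb{\psi_v}{\psi_v}.
\]
Multiplying on both sides by $R_\cS$ gives $R_\cS=\sum_j\kb{\xi_j}{\xi_j}$, where $\xi_j=\phi_j-\sum_{v\in J}\bk{\psi_v}{\phi_j}\psi_v$. This proves the first statement. If $|J|\le1$, measure in the completed basis. An outcome $\psi_v$ identifies $v$, and an outcome $\phi_j$ can only come from the deleted state.
\end{proof}

In particular, an unextendible product basis whose graph is a cycle can be distinguished by a separable measurement, although not by LOCC \cite{upb}. For two qutrits this was shown in \cite{dmsst}. We next show that the corollary applies to all small graphs.

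\begin{lem}\label{seven}
Every graph with at most seven vertices has $\tau(G)\le1$.
\end{lem}

\begin{proof}
By adding isolated vertices we may assume that there are exactly seven. Suppose that every graph $G-v$ contains a long hole or antihole.

Assume first that one of these has six vertices. After complementing if necessary, $G-w$ is a six-cycle for some $w$. Let $v$ be a vertex of this cycle and let $Q$ be a long hole or antihole in $G-v$. Then $w\in Q$, and $Q-w$ is a subgraph of a path. A six-vertex antihole has two disjoint triangles, and a five-vertex antihole is a hole, so $Q$ is a hole. It consists of $w$ and an arc of the six-cycle with at least three edges, whose ends are adjacent to $w$ and whose interior vertices are not. Label the six-cycle $0,\dots,5$ so that one such arc begins $0,1,2,3$. The neighbors of $w$ other than $0$ then lie in $\{3,4,5\}$, so no such arc avoids $0$. This is a contradiction for $v=0$.

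Hence every vertex is omitted by an induced pentagon. The pairs omitted by pentagons cover seven vertices, so two distinct such pairs meet; call them $\{w,u\}$ and $\{w,u'\}$. The other four vertices induce a path $1,2,3,4$, and each of $u,u'$ is adjacent to exactly its two ends. Thus $u$ and $u'$ are twins in $G-w$. Neither a pentagon nor a four-vertex path has twins, so an induced pentagon of $G$ contains at most one of them.

A pentagon omitting $1$ must therefore consist of $w$ and the path $2,3,4,\tilde u$, with $\tilde u\in\{u,u'\}$. This forces $w\not\sim3$. A pentagon omitting $2$ must consist of $w$ and a path $3,4,\tilde u,1$, which forces $w\sim3$. This contradiction proves the lemma.
\end{proof}

\begin{thm}\label{threshold}
Any seven or fewer orthogonal bipartite product states, in any local dimensions, can be distinguished by a separable measurement. The number seven cannot be increased.
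\end{thm}

\begin{proof}
The first statement follows from Lemma~\ref{seven} and Corollary~\ref{deletion}, applied to $G_A$. The second is due to Bandyopadhyay et al.\ \cite{bcjrwy}, who showed that an eight-state unextendible product basis in $\C^4\ot\C^4$, found by Feng \cite{feng}, cannot be distinguished by a separable measurement.
\end{proof}

For comparison, the corresponding number for LOCC is four \cite{upb,dmsst}.

\section{A Product Basis That Cannot Be Unwound}

Another approach to completability would be to generate all product bases and then pass to subsets. DiVincenzo and Terhal proposed the following way of generating them.

\begin{defn}[\cite{dt}]
A \emph{winding move} on an orthonormal product basis chooses a subspace $\cH_A'\ot\cH_B'$ such that each basis state lies in it or is orthogonal to it, and applies a unitary $U_A\ot U_B$ of that subspace to the states inside. A basis is \emph{unwindable} if a sequence of such moves connects it to a Cartesian basis $\{\ket i\ot\ket j\}$.
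\end{defn}

They asked whether every bipartite product basis is unwindable. They reported that this holds in $\C^2\ot\C^d$, in $\C^3\ot\C^3$, and for LOCC-distinguishable bases. They also described a ten-party counterexample due to Shor, which comes from a cube tiling, and suggested that tilings might bear on the bipartite question.

We follow that suggestion, but pass to the Fourier transform: Alice receives the tile, and Bob receives the set of translations. The tiling is the familiar cube tiling with three shifted columns, of the type used by Szab\'o \cite{szabo}. In the group $\Z_4^3$, let
\[
P=\{0,1\}^3,\qquad \Lambda=\{000,\ 222,\ 120,\ 320,\ 012,\ 032,\ 201,\ 203\}.
\]
For $k\in\Z_4^3$ define unit vectors in $\C^P$ and $\C^\Lambda$ by
\[
a_k=\frac1{\sqrt8}\sum_{x\in P}i^{\,k\cdot x}\ket x,
\qquad
b_k=\frac1{\sqrt8}\sum_{y\in\Lambda}i^{\,k\cdot y}\ket y .
\]

\begin{thm}\label{winding}
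The $64$ states $a_k\ot b_k$ form an orthonormal basis of $\C^8\ot\C^8$. The only winding moves on this basis multiply one state by a phase or apply a local unitary to the whole space. In particular, the basis is not unwindable.
\end{thm}

\begin{proof}
Any two distinct elements of $\Lambda$ differ by $2$ in some coordinate, and no two elements of $P$ do. Hence $(x,y)\mapsto x+y$ is a bijection from $P\times\Lambda$ to $\Z_4^3$. It identifies the states $a_k\ot b_k$ with the normalized characters of $\Z_4^3$, which form an orthonormal basis.

Call $k$ and $l$ \emph{near} if no coordinate of $k-l$ equals $2$, and \emph{opposed} if exactly one does. The local inner products depend only on $k-l$. Since $8\bk{a_0}{a_k}=\prod_j(1+i^{k_j})$, Alice's vectors at near indices are not orthogonal. With $\gamma(t)=\cos(\pi t/2)$, we also have
\begin{align*}
8\bk{b_0}{b_k}={}&1+(-1)^{k_1+k_2+k_3}\\
&+2\gamma(k_1)(-1)^{k_2}+2\gamma(k_2)(-1)^{k_3}+2\gamma(k_3)(-1)^{k_1}.
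\end{align*}
This expression is invariant under cyclic shifts of the coordinates. At $(2,0,0)$, $(2,\pm1,0)$, $(2,0,\pm1)$ and $(2,\pm1,\pm1)$ it equals $4$, $4$, $-4$ and $4$, respectively. So Bob's vectors at opposed indices are not orthogonal.

Let $\cH'_A\ot\cH'_B$ be the subspace used in a winding move, and let $J$ index the basis states inside it. These states span the subspace. If $k$ is near one member of $J$ and opposed to another, then $a_k$ is not orthogonal to $\cH'_A$ and $b_k$ is not orthogonal to $\cH'_B$, so $k\in J$. Consequently, if $s,t\in J$ and $s_1\ne t_1$, then
\begin{equation}\label{spread}
\{t_1+2\}\times I_2\times I_3\subseteq J,
\qquad\text{where } I_j=\Z_4\setminus\{s_j+2,\,t_j+2\}.
\end{equation}
The same rule holds with the coordinates permuted.

Suppose $|J|\ge2$. Since $|I_j|\ge2$, one application of \eqref{spread} gives two members of $J$ that differ in only one coordinate. Applying it to these gives a $3\times3$ square in $J$. After permuting coordinates, which preserves the rule, we may therefore assume that $u,u+e_1\in J$ for some $u$, where $e_1=(1,0,0)$. Apply \eqref{spread} to this pair in both orders. It shows that $u',u'+e_1\in J$ whenever
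\[
u'=u+(2,p,q),\qquad p,q\in\{0,\pm1\}.
\]
These translations generate $2\Z_4\times\Z_4\times\Z_4$, so iteration gives $J=\Z_4^3$.

Thus a winding move acts on at most one state or on the whole space. In both cases it preserves the absolute values of all local inner products, so the same argument applies after any number of moves. In a Cartesian basis these absolute values are $0$ and $1$, whereas $|\bk{a_0}{a_{e_1}}|=1/\sqrt2$.
\end{proof}

\section{Conclusions and Future Work}

Chordal graphs are those that guarantee one-way LOCC distinguishability \cite{kmnp}. We have shown that weakly chordal graphs are those that guarantee completability, and equivalently those that rule out a bound entangled complement. As in \cite{kmnp}, this is a statement about all realizations of a graph. A particular set of states can be completable even though its graph has a long hole.

Several questions remain. For three parties it is not enough that each party's graph be weakly chordal, since three qubits admit an unextendible product basis with four members \cite{upb}. A characterization would have to involve the graphs jointly. For two parties, the graphs that guarantee distinguishability by separable measurements include all those with $\tau(G)\le1$, but we do not have a description of that class. Finally, Theorem~\ref{winding} leaves open whether every product basis with a weakly chordal graph is unwindable, and whether every bipartite product basis can be deformed continuously, through product bases, to a Cartesian one.

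\end{document}
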